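\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\LARGE\textbf{The Exact Uniform Error of\\[4pt] Convolution Mode Regression}}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\textbf{Abstract}

The conditional mode of a skewed response can be estimated by minimizing the derivative of a convolution-smoothed quantile regression. The uniform error of this estimator has been bounded by $o(h^{1/2})+O_P\{(\log n/nh)^{1/4}\}$, where $h$ is the bandwidth. We determine the error itself, including its constant. The answer depends on whether the quantile level of the mode varies with the covariates. If it varies, the maximal error is asymptotically equal to a deterministic function of $n$ and $h$, simultaneously over bandwidths down to nearly $n^{-1/2}$. Its stochastic part changes order from $(\log n/nh^3)^{1/2}$ to $(\log n/nh)^{1/4}$ at $h\asymp(\log n/n)^{1/5}$, and one variational formula covers both sides and the transition. A plug-in bandwidth then matches the best bandwidth in hindsight, with ratio tending to one. If the level is constant, the error is of smaller order. Large bandwidths incur no logarithmic loss, and small ones obey a $\log\log$ law whose constant contains the number of covariates.

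\textit{\textbf{Keywords:} Mode Regression; Smoothed Quantile Regression; Law of the Logarithm; Uniformity in Bandwidth; Exact Constants.}

\tableofcontents

\section{Introduction}

The most likely value of a skewed or heavy-tailed response can lie far from its mean and its median, and the conditional mode $m(x)$ is then a natural summary. In a linear quantile model it is the quantile at the level $\tau_x$ where the quantile density is smallest. \citet{FH} combine this identity with the smoothed quantile regression of \citet{FGH}, and call the resulting estimator $\wh m_h$ \emph{convolution mode regression}. Their main result (Theorem 2) is
\begin{equation}\label{eq:FH}
\wh m_h(x)-m(x)=o(h^{1/2})+O_P\big((\log n/(nh))^{1/4}\big),
\end{equation}
uniformly in $x$ and in bandwidths with $nh^3/\log n\to\infty$. The best uniform bound we know of in this model is that of \citet{ZKR},
\begin{equation}\label{eq:ZKR}
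O_P\big(h^2+(\log n/(nh^3))^{1/2}\big).
\end{equation}
It concerns a different estimator, uses one more derivative, and holds along a single bandwidth sequence with $nh^5/\log n\to\infty$. Both statements are upper bounds with unspecified constants.

In this paper we find the exact asymptotics of $\sup_x|\wh m_h(x)-m(x)|$. We first show that the stochastic error is at most the smaller of the two stochastic terms above, uniformly over bandwidths with $nh/\log n\to\infty$ (Theorem~\ref{th:rate}). For covariates with convex support there are then just two cases.

When $\tau_x$ varies with $x$, the maximal error is $1+o_P(1)$ times a deterministic quantity, uniformly in $h$, up to a bias remainder (Theorem~\ref{th:exact}). This is our main result. It shows that the fourth root in \eqref{eq:FH} is the true order precisely when $nh^5=O(\log n)$. It also identifies the smallest error that any common bandwidth can deliver, and a plug-in rule attains it (Corollary~\ref{cor}).

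When $\tau_x$ is constant, as in location-scale models, the stochastic error has order $(nh^3)^{-1/2}$ as long as $nh^5$ stays away from zero. For polynomially smaller bandwidths and $d\ge2$ covariates, its order is $(nh\log n)^{-1/4}\{(d-1)\log\log n\}^{1/2}$. Theorem~\ref{th:const} gives the limits.

Our hypotheses follow from those of \citet{FH} together with nonzero curvature at the mode. Their proof uses this condition implicitly, and we show that \eqref{eq:FH} can fail without it.

\subsection{Literature Review}

Four lines of work bear on our results.

\textbf{(1) Direct Mode Regression:} linear models for the mode go back to \citet{Lee} and were developed by \citet{KS} and \citet{YL}. They require nonconvex optimization in $\R^d$. The nonparametric method of \citet{Chen} avoids linearity, at a rate that deteriorates with $d$.

\textbf{(2) The Mode of a Density:} without covariates, $\wh m_h$ is essentially the estimator of \citet{Parzen}. Higher-order kernels for it were studied by \citet{Eddy}, data-dependent bandwidths by \citet{Romano} and \citet{GH}, and its law of the iterated logarithm by \citet{MP}. These works concern one mode. The effects studied here come from maximizing over a continuum of modes estimated from the same sample.

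\textbf{(3) Laws of the Logarithm:} exact uniform limits for local empirical processes were obtained by \citet{Stute}, \citet{DM} and \citet{Mason}. For uniformity in the bandwidth see \citet{EM} and \citet{Varron}. Our Lemma~\ref{lem:log} uses their tools of discretization and Poissonization. We recover the shape of a peak from one linear functional, as in \citet{Fink}, and we stabilize maximizers by a linear tilt, a device also used by \citet{Pim}. The functional laws in this literature describe windows of width $h$. For small bandwidths the estimator compares peaks that are many windows apart, so we also need a two-point bound.

\textbf{(4) Quantile-Based Mode Regression:} \citet{OKH} minimize a difference quotient of the quantile regression process and obtain a pointwise Chernoff limit. \citet{ZKR} smooth that process and prove \eqref{eq:ZKR}, together with bootstrap validity at a growing number of design points. The convolution estimator is studied by \citet{FH} and \citet{OH}. The papers of \citet{ZKR} and \citet{FH} are the closest to ours.

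\subsection{Organization}

Section~\ref{sec:model} defines the estimator and the constants in its error. Section~\ref{sec:main} contains the assumptions, theorems and proofs. Section~\ref{sec:ex} gives three examples and Section~\ref{sec:end} concludes. Auxiliary calculations and the Gaussian results we quote are in the Appendix.

\section{Convolution Mode Regression}\label{sec:model}

\subsection{Setup}

We observe $n$ independent copies of $(Y,X)\in\R\times\R^d$, with $d$ fixed. Let $P$ and $P_n$ be the population and empirical measures, $\X$ the support of $X$, and $F(\cdot|x)$ and $f(\cdot|x)$ the conditional cdf and density. The conditional quantiles are assumed to be $x\tr\beta(\tau)$ for $\tau\in(0,1)$ and $x\in\X$. The \textbf{quantile density} and the \textbf{sparsity function} are
\[
q(\tau|x)=x\tr\beta'(\tau)=1/f(x\tr\beta(\tau)|x),\qquad s_x(\tau)=-q(\tau|x).
\]
The maximizer $\tau_x$ of $s_x$ is the \textbf{modal level}, and $m(x)=x\tr\beta(\tau_x)$. Put
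\[
q_x=q(\tau_x|x),\qquad c_x=-s_x''(\tau_x),\qquad \Psi(b)=\E[XF(X\tr b|X)],\qquad D(\tau)=\nabla\Psi(\beta(\tau)).
\]
Then $\Psi(\beta(\tau))=\tau\E X$ and $D(\tau)=\E[XX\tr/q(\tau|X)]$.

\subsection{Estimation}

Let $k$ be a kernel, $k_h=k(\cdot/h)/h$, $K(t)=\int_{-\infty}^tk$ and $\rho_\tau(u)=u(\tau-\mathbb I\{u<0\})$. The smoothed quantile regression estimator $\wh\beta_h(\tau)$ minimizes $\wh R_h(b;\tau)=P_n(k_h*\rho_\tau)(Y-X\tr b)$ over $b\in\R^d$. It solves
\begin{equation}\label{eq:foc}
\wh\Psi_h(\wh\beta_h(\tau))=\tau\bar X,\qquad\text{where }\ \wh\Psi_h(b)=P_n\big[XK((X\tr b-Y)/h)\big].
\end{equation}
Fix $\T=[\alpha,1-\alpha]$ with $0<\alpha<1/2$. The estimator of \citet{FH} is
\[
\wh s_{x,h}(\tau)=-x\tr\wh\beta_h'(\tau),\qquad \wh\tau_{x,h}\in\argmax_{\tau\in\T}\wh s_{x,h}(\tau),\qquad \wh m_h(x)=x\tr\wh\beta_h(\wh\tau_{x,h}).
\]
Ties may be broken in any way.

\subsection{Bias and Noise}

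Fix an integer $r\ge1$, which measures smoothness, and let $\mu_j=\int z^jk(z)\,\dd z$. The \textbf{bias coefficient} $\mathcal B$ is defined by
\[
\Gamma(b)=\frac{\mu_r}{r!}\E[XF^{(r)}(X\tr b|X)],\qquad B=-D^{-1}\,\Gamma\circ\beta,\qquad
\mathcal B(x)=x\tr B(\tau_x)-\frac{q_x}{c_x}x\tr B''(\tau_x).
\]
Our kernels are even, so $\mathcal B=0$ when $r=1$. The \textbf{noise process} is
\[
\xi_h(\tau)=\sqrt{n/h}\,(P_n-P)\Big[D(\tau)^{-1}X\,q(\tau|X)\,k\Big(\frac{X\tr\beta(\tau)-Y}{h}\Big)\Big],\qquad \dot\xi_h=h\,\xi_h'.
\]
On the scale $\tau+hu$, its limiting covariance function is
\[
\Sigma_\tau(u)=D(\tau)^{-1}\,\E\big[XX\tr q(\tau|X)\,(k*k)(q(\tau|X)u)\big]\,D(\tau)^{-1}.
\]
Write $C_x(u)=x\tr\Sigma_{\tau_x}(u)x$ and
\begin{align*}
\sigma_x^2&=C_x(0)=\|k\|_2^2\,\E\big[(x\tr D(\tau_x)^{-1}X)^2q(\tau_x|X)\big],\\
\lambda_x^2&=-C_x''(0)=\|k'\|_2^2\,\E\big[(x\tr D(\tau_x)^{-1}X)^2q(\tau_x|X)^3\big].
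\end{align*}

Let $\mathcal M$ be the countable set of nonzero signed measures with finitely many rational atoms and rational weights. For $\nu\in\mathcal M$ put $\|\nu\|_{x,\tau}^2=\iint x\tr\Sigma_\tau(u-v)x\,\nu(\dd u)\nu(\dd v)$ and $\|\nu\|_x=\|\nu\|_{x,\tau_x}$. The unit ball of the reproducing kernel Hilbert space of $C_x$ is
\[
\mathcal G_x=\Big\{\phi\in C(\R):\ \Big|\int\phi\,\dd\nu\Big|\le\|\nu\|_x\ \text{ for all }\nu\in\mathcal M\Big\}.
\]
For $\theta>0$ define
\[
H_x(\theta)=\max\big\{t:\ t\text{ maximizes }u\mapsto\theta\phi(u)-u^2/2\text{ for some }\phi\in\mathcal G_x\big\}.
\]
This is the farthest that a perturbation of norm $\theta$ can move the vertex of a parabola. Finally, with $\log_+=\max(\log,0)$, define the \textbf{error envelope}
\begin{equation}\label{eq:env}
\mathcal R_n(x,h)=q_x\,h\,H_x\Big(\frac{L-a}{c_x\sqrt{nh^5}}\Big),\qquad
L=\sqrt{2\log\frac1h},\qquad a=\sqrt{\frac12\log_+\frac1{nh^5}}.
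\end{equation}
In standard deviations, $L$ will be the height of the highest noise peak on $\T$, and $a$ the height of the peaks that can be found near every modal level.

\section{Main Results}\label{sec:main}

\subsection{Assumptions}

\begin{itemize}
\item \textbf{A1:} $\X$ is compact and $\E[XX\tr]$ is nonsingular.
\item \textbf{A2:} $\beta$ has $r+2$ continuous derivatives on $(0,1)$.
\item \textbf{A3:} On $\R\times\X$, $f$ is continuous and positive, and $f$ and $\partial f/\partial y$ are bounded.
\item \textbf{A4:} $k$ is even and twice differentiable, with $k'$ and $k''$ bounded. Moreover $\int(1+|z|^{\max(r,2)})|k(z)|\,\dd z<\infty$, $\mu_0=1$, and $\mu_j=0$ for $1\le j<r$.
\item \textbf{A5:} $h\in[\underline h_n,\bar h_n]$, where $\bar h_n\to0$ and $n\underline h_n/\log n\to\infty$.
\item \textbf{A6:} For every $x\in\X$, the function $s_x$ has a unique maximizer $\tau_x$.
\item \textbf{A7:} $\alpha<\tau_x<1-\alpha$ for every $x\in\X$.
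\item \textbf{A8:} $c_x>0$ for every $x\in\X$.
\end{itemize}
For exact constants we strengthen A5 to
\begin{itemize}
\item \textbf{A5$'$:} A5 holds and $n\underline h_n^2/\log^3n\to\infty$.
\end{itemize}

With $r=1$, conditions A1--A7 and A5$'$ follow from the assumptions of \citet{FH}, whose kernels are nonnegative. The case $r=2$ corresponds to the smoothness in \citet{ZKR}, who also assume A8. The Gaussian kernel is allowed in both cases.

By the implicit function theorem, the derivatives $F^{(j)}(y|x)$, $j\le r+2$, are jointly continuous. Also $q\ge1/\sup f$, so $0\notin\X$. We have $Y=X\tr\beta(U)$, where $U=F(Y|X)$ is uniform and independent of $X$. Compactness and A6--A8 imply that $x\mapsto\tau_x$ is continuous and that, for some $c_0>0$,
\begin{equation}\label{eq:quad}
s_x(\tau_x)-s_x(\tau)\ge c_0(\tau-\tau_x)^2\qquad(x\in\X,\ \tau\in\T).
\end{equation}

We call the modal level \textbf{varying} if $\{\tau_x:x\in V\}$ contains a nondegenerate interval for every nonempty relatively open $V\subset\X$. \emph{If $\X$ is convex, the level is either varying or constant.} Indeed, if it is not varying, then by continuity $\tau_x$ equals some $t$ on the intersection of $\X$ with a ball centered in $\X$. The linear function $x\tr\beta''(t)$ vanishes there, hence on all of $\X$. By A8 the closed set $\{x:\tau_x=t\}$ is then also open in $\X$, so it equals $\X$.

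\textbf{Conventions.} The abbreviation w.h.p.\ means ``on events whose probability tends to one''. On such events $O(\cdot)$ and $o(\cdot)$ are deterministic and uniform in $x$, $\tau$, $b$ and $h$. Here $b$ ranges over a fixed closed ball $\mathbb B$ whose interior contains $\beta([\alpha/2,1-\alpha/2])$. The positive constants $c,C$ may change from line to line. We put
\[
\kappa_0=\sqrt{\frac{\log n}{n}},\qquad\kappa_1=\sqrt{\frac{\log n}{nh}},\qquad\kappa_2=\sqrt{\frac{\log n}{nh^3}},\qquad\eps=\Big(h+\frac{\kappa_0}{h}\Big)^{1/3}.
\]

\subsection{Uniform Rate of Convergence}

We start with a standard concentration bound.

\begin{lemma}\label{lem:bern}
Let $\mathcal F_n$ be classes of functions bounded by $M$, covered for large $n$ by $n^A$ sup-norm balls of radius $1/n$. Then w.h.p., for all $\varphi\in\mathcal F_n$,
\[
|(P_n-P)\varphi|\le C_A\big\{(P\varphi^2)^{1/2}\kappa_0+(M+1)\kappa_0^2\big\}.
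\]
\end{lemma}

\begin{proof}
Apply Bernstein's inequality and a union bound to the centers. Moving to a center changes $(P_n-P)\varphi$ and $(P\varphi^2)^{1/2}$ by at most $2/n$.
\end{proof}

Write $\wh\Psi_h=\Psi+\Xi_h+N_h$, where $N_h=\wh\Psi_h-\E\wh\Psi_h$. Appendix~\ref{app:kernel} supplies the covering and variance bounds needed in Lemma~\ref{lem:bern}. It follows that w.h.p.\ $\bar X-\E X=O(\kappa_0)$ and, for $j=0,1,2$,
\begin{align}
\nabla^jN_h&=O(\kappa_j),& \nabla^2N_h(b)-\nabla^2N_h(b')&=O\big(\kappa_2\{(\|b-b'\|/h)^{1/3}+\kappa_1\}\big),\label{eq:N}\\
\|\xi_h\|+\|\dot\xi_h\|&=O(\sqrt{\log n}),& \dot\xi_h(\tau)-\dot\xi_h(\tau')&=O\big(\sqrt{\log n}\{(|\tau-\tau'|/h)^{1/3}+\kappa_1\}\big).\label{eq:xi}
\end{align}
For the deterministic part, Appendix~\ref{app:bias} gives
\begin{equation}\label{eq:bias}
\nabla^j\Xi_h=h^r\nabla^j\Gamma+o(h^r)\quad(j\le2),\qquad \nabla^j\Xi_h=O(h^2)\quad(j\le1).
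\end{equation}
These bounds allow us to linearize the estimated path and its first two derivatives.

\begin{lemma}\label{lem:lin}
Under A1--A5, w.h.p.\ $\wh\beta_h$ is unique and twice continuously differentiable on $\T$, with $\wh\beta_h-\beta=O(h^2+\kappa_0)$ and
\begin{align}
\wh\beta_h-\beta&=h^rB+o(h^r)+O(\kappa_0),\label{eq:l0}\\
\wh\beta_h'-\beta'&=-(nh)^{-1/2}\xi_h+O\big(h^2+\kappa_1\min\{1,\sqrt h+\kappa_0/h\}\big),\label{eq:l1}\\
\wh\beta_h''-\beta''&=h^rB''-(nh^3)^{-1/2}\dot\xi_h+o(h^r)+O(\eps\kappa_2)\qquad\text{if }h\ge\kappa_0.\label{eq:l2}
\end{align}
\end{lemma}

\begin{proof}
Uniqueness, smoothness and uniform consistency are shown in Appendix~\ref{app:bias}. Drop the index $h$, and let $e(\tau)=\Psi(\wh\beta(\tau))-\tau\E X$. By \eqref{eq:foc},
\begin{equation}\label{eq:e}
e=\tau(\bar X-\E X)-(\Xi+N)(\wh\beta).
\end{equation}
Since $\wh\beta'=\nabla\wh\Psi(\wh\beta)^{-1}\bar X=O(1)$, we get $e=O(h^2+\kappa_0)$ and $e'=O(h^2+\kappa_1)$.

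The matrix $\nabla\Psi$ is everywhere positive definite, so $\Psi$ has a $C^3$ inverse $\Upsilon$ on its open range. We have $\wh\beta=\Upsilon(\tau\E X+e)$, $\beta=\Upsilon(\tau\E X)$ and $D^{-1}=\nabla\Upsilon(\tau\E X)$. The chain rule and Taylor's formula show that $\varrho=\wh\beta-\beta-D^{-1}e$ satisfies
\begin{equation}\label{eq:rem}
\varrho=o(\|e\|),\qquad\varrho'=O(\|e\|),\qquad\varrho''=o(\|e\|+\|e'\|)+O(\|e\|\,\|e''\|).
\end{equation}
This gives $\wh\beta-\beta=O(h^2+\kappa_0)$, $\wh\beta'-\beta'=O(h^2+\kappa_1)$ and \eqref{eq:l0}. It also gives
\[
\wh\beta'-\beta'=-D^{-1}\nabla N(\wh\beta)\wh\beta'+O(h^2+\kappa_0).
\]
Replacing $(\wh\beta,\wh\beta')$ by $(\beta,\beta')$ on the right costs $O(\kappa_1)$. By \eqref{eq:N} it also costs at most $O\{\kappa_2(h^2+\kappa_0)+\kappa_1(h^2+\kappa_1)\}=O\{\kappa_1(h+\kappa_0/h)\}$. Since $D^{-1}\nabla N(\beta)\beta'=(nh)^{-1/2}\xi$ and $\kappa_0=\kappa_1\sqrt h$, we obtain \eqref{eq:l1}.

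Now let $h\ge\kappa_0$, so that $h+\kappa_1=O(\eps)$. Differentiating \eqref{eq:foc} twice gives $\wh\beta''=-\nabla\wh\Psi(\wh\beta)^{-1}\nabla^2\wh\Psi(\wh\beta)[\wh\beta',\wh\beta']=\beta''+O(h+\kappa_2)$. Differentiating \eqref{eq:e}, and using \eqref{eq:N}, \eqref{eq:bias} and $\kappa_1=h\kappa_2$, we find
\begin{align*}
e^{(j)}&=-h^r(\Gamma\circ\beta)^{(j)}+o(h^r)+O(\kappa_j)\qquad(j=0,1),\\
e''&=-h^r(\Gamma\circ\beta)''-\nabla^2N(\beta)[\beta',\beta']+o(h^r)+O(\eps\kappa_2).
\end{align*}
Insert these into $(D^{-1}e)''$ and \eqref{eq:rem}. Since $(nh^3)^{-1/2}\dot\xi=D^{-1}\nabla^2N(\beta)[\beta',\beta']+O(\kappa_1)$, the result is \eqref{eq:l2}.
\end{proof}

\begin{theorem}\label{th:rate}
Under A1--A8, w.h.p.\ and uniformly in $x\in\X$ and $h\in[\underline h_n,\bar h_n]$,
\[
|\wh\tau_{x,h}-\tau_x|+|\wh m_h(x)-m(x)|=O\bigg(\min\Big\{\Big(\frac{\log n}{nh}\Big)^{1/4},\Big(\frac{\log n}{nh^3}\Big)^{1/2}\Big\}+|\mu_r|h^r\bigg)+o(h^r).
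\]
\end{theorem}

\begin{proof}
Let $g=\wh s_{x,h}-s_x$. By \eqref{eq:quad}, $c_0(\wh\tau_{x,h}-\tau_x)^2\le g(\wh\tau_{x,h})-g(\tau_x)$. If $\kappa_1\ge h^2$, the minimum in the statement is $\kappa_1^{1/2}$, and $g=O(\kappa_1)$ by \eqref{eq:l1}. If $\kappa_1<h^2$, the minimum is $\kappa_2$. In that case bound the right side by $|\wh\tau_{x,h}-\tau_x|\sup|g'|$ and use \eqref{eq:l2}. This proves the claim for $\wh\tau_{x,h}$. The claim for $\wh m_h$ follows because, by \eqref{eq:l0},
\begin{equation}\label{eq:mt}
\wh m_h(x)-m(x)=(q_x+o(1))(\wh\tau_{x,h}-\tau_x)+h^rx\tr B(\tau_x)+o(h^r)+O(\kappa_0).\qedhere
\end{equation}
\end{proof}

Write $E_h(x)=\wh m_h(x)-m(x)-h^r\mathcal B(x)$. W.h.p.\ $\wh\tau_{x,h}$ is interior to $\T$, so $x\tr\wh\beta_h''(\wh\tau_{x,h})=0$. Also $x\tr\beta''(\wh\tau_{x,h})=(c_x+o(1))(\wh\tau_{x,h}-\tau_x)$. Under A5$'$, equations \eqref{eq:l2} and \eqref{eq:mt} therefore give
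\begin{equation}\label{eq:rep}
E_h(x)=\Big(\frac{q_x}{c_x}+o(1)\Big)\frac{x\tr\dot\xi_h(\wh\tau_{x,h})}{\sqrt{nh^3}}+o(h^r)+O(\eps\kappa_2).
\end{equation}

\subsection{Exact Error when the Modal Level Varies}

The next lemma describes the peaks of the noise. For $\nu\in\mathcal M$ let $\xi^\nu_{x,h}(\tau)=\int x\tr\xi_h(\tau+hu)\,\nu(\dd u)$. We also allow the two symbols $\nu=\pm\partial$, for which $\xi^\nu_{x,h}=\pm x\tr\dot\xi_h$ and $\|\nu\|^2_{x,\tau}=-x\tr\Sigma_\tau''(0)x$. Put $\sigma_{x,\tau}^2=x\tr\Sigma_\tau(0)x$ and
\[
\mathcal H_n=\{h\in[\underline h_n,\bar h_n]:h\le n^{-1/(2r+4)}\}.
\]
On $\mathcal H_n$ we have $L\asymp\sqrt{\log n}$. For larger bandwidths, $\kappa_2=o(h^r)$.

\begin{lemma}\label{lem:log}
Assume A1--A4 and A5$'$, and fix $\nu$ and $\eta\in(0,1)$. There is $R$ such that w.h.p., for all $x\in\X$, $h\in\mathcal H_n$, $\tau,\tau'\in\T$ and intervals $J\subset\T$:
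\begin{enumerate}
\item[(i)] $|\xi^\nu_{x,h}(\tau)|\le(\|\nu\|_{x,\tau}+\eta)L$;
\item[(ii)] if $|\tau-\tau'|\ge Rh$, then
\[
\bigg\{\frac{(x\tr\xi_h(\tau))^2}{\sigma_{x,\tau}^2}+\frac{(x\tr\xi_h(\tau'))^2}{\sigma_{x,\tau'}^2}\bigg\}^{1/2}\le\sqrt{2\log\frac{|\tau-\tau'|}{h^2}}+\eta L;
\]
\item[(iii)] if $|J|\ge h^{1-\eta}$, then $\sup_J\xi^\nu_{x,h}\ge\inf_{t\in J}\|\nu\|_{x,t}\sqrt{2\log(|J|/h)}-\eta L$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Appendix~\ref{app:cov}, the function $\|\nu\|_{x,\tau}$ is continuous and bounded away from zero.

\textbf{Part 1: reduction to a grid.} The process $\xi_h$ is linear in $k$. Take an even $\tilde k\in C_c^\infty$ with $\|k-\tilde k\|_2+\|k'-\tilde k'\|_2\le\delta$. By Lemma~\ref{lem:bern}, replacing $k$ by $\tilde k$ changes $\xi^\nu_{x,h}$ by at most $(C\delta+o(1))L$, with $C$ independent of $\tilde k$. It changes $\|\nu\|_{x,\tau}$ by at most $C\delta$. We may thus assume $k\in C_c^\infty$. No moment condition on $k$ is used below.

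Now $\xi^\nu_{x,h}(\tau)=\sqrt{n/h}\,(P_n-P)\varphi_{x,\tau,h}$. Since $q$ is bounded below, there is $R$ such that, uniformly,
\[
|\varphi_{x,\tau,h}|\le C\,\mathbb I\{|U-\tau|\le Rh/3\},\qquad h^{-1}P\varphi_{x,\tau,h}^2=\|\nu\|_{x,\tau}^2+o(1).
\]
Take a $(1/\log n)$-net of $\X$, a geometric grid of bandwidths with ratio $1+1/\log n$, and for each such bandwidth a grid of levels with spacing $h/\log n$. Rounding $(x,\tau,h)$ to this grid changes $\varphi_{x,\tau,h}$ by $O(1/\log n)$, on a set of probability $O(h)$. By Lemma~\ref{lem:bern} it changes $\xi^\nu_{x,h}(\tau)$ by $o(L)$. So it suffices to prove the claims on the grid, with $\eta L/2$ in place of $\eta L$. The grid has at most $(\log n)^C$ pairs $(x,h)$.

\textbf{Part 2: upper bounds.} As $L/\sqrt{nh}\to0$, Bernstein's inequality bounds the probability that (i) fails at one grid point by $2h^{1+c}$. There are $O(h^{-1}\log n)$ levels for each $(x,h)$, and $h\le n^{-1/(2r+4)}$. This proves (i).

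In (ii) the summands at $\tau$ and $\tau'$ have disjoint supports. The inner product of the standardized pair with any unit vector therefore has variance at most $1+o(1)$. Apply Bernstein's inequality along a sufficiently fine finite net of the unit circle. The failure probability for one pair is at most $Ch^{2+c}/|\tau-\tau'|$. Its sum over pairs of grid levels is $O(h^c\log^3n)$, which proves (ii).

\textbf{Part 3: lower bound.} There are polynomially many grid choices of $x$, $h$ and the endpoints of $J$. Fix one, and put $v=\inf_J\|\nu\|_{x,t}$ and $N=|J|/h$, so that $N\ge n^c$. Choose at least $cN$ grid levels in $J$ that are $Rh$ apart, with summands $\varphi_j$.

Replace the sample size by an independent Poisson variable $\pi_n$ of mean $n$. The variables $\zeta_j=(nh)^{-1/2}\{\sum_{i\le\pi_n}\varphi_j(Y_i,X_i)-nP\varphi_j\}$ are then independent. For fixed $t$,
\[
\log\E e^{tL\zeta_j}=nP\big(e^{tL\varphi_j/\sqrt{nh}}-1-tL\varphi_j/\sqrt{nh}\big)=(v_j^2+o(1))t^2L^2/2,\qquad v\le v_j\le C.
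\]
The G\"artner--Ellis theorem, applied along subsequences, gives $\log\Prob(\zeta_j>y)\ge-(1+o(1))y^2/(2v^2)$ uniformly for $y\asymp L$. Take $y=(1-\delta)v\sqrt{2\log N}$, where $\delta\in(0,1)$ is a constant with $\delta v\le\eta/2$. For large $n$ we get $\Prob(\zeta_j>y)\ge N^{\delta-1}$, and hence $\Prob(\max_j\zeta_j\le y)\le\exp(-cN^\delta)$. Conditioning on $\pi_n=n$ multiplies this bound by at most $C\sqrt n$. A union bound proves (iii).
\end{proof}

We next study $H_x$. We shall use the following \textbf{shift property}, valid for $c,\eta>0$ and any function $g$:
\begin{equation}\label{eq:shift}
\begin{gathered}
\text{if $t$ maximizes $g(u)-cu^2/2$,}\\
\text{then every maximizer of $g(u+\eta)-cu^2/2$ is at least $t-\eta$.}
\end{gathered}
\end{equation}
Indeed, in the variable $v=u+\eta$, the second function is the first plus a strictly increasing affine function.

For $\nu\in\mathcal M$ put $\phi_{x,\nu}=(C_x*\nu)/\|\nu\|_x$. Let $\nu_N$ be the uniform distribution on $\{1,\dots,N\}$. Since $|C_x(u)|\le C/|u|$ (Appendix~\ref{app:cov}), we have $\sup_x\|\nu_N\|_x\to0$.

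\begin{lemma}\label{lem:H}
The function $H_x(\theta)$ is positive and jointly continuous. It is concave and strictly increasing in $\theta$, and at most $\lambda_x\theta$. Uniformly in $x$,
\[
H_x(\theta)\sim\lambda_x\theta\quad(\theta\to0),\qquad H_x(\theta)\sim\sqrt{2\sigma_x\theta}\quad(\theta\to\infty).
\]
For all $x$, $\theta$ and $\eta>0$ there is $\nu\in\mathcal M$ such that every maximizer of $\theta\phi_{x,\nu}(u)-u^2/2$ exceeds $H_x(\theta)-\eta$.
\end{lemma}

\begin{proof}
Let $\psi_u$ be a centered stationary process with covariance $C_x$, viewed as a $C^1$ curve in $L^2$. By the Riesz theorem, $\mathcal G_x$ consists of the functions $u\mapsto\langle\gamma,\psi_u\rangle$, with $\gamma$ in the unit ball of the closed span of the curve. Its members therefore satisfy $|\phi|\le\sigma_x$ and $|\phi'|\le\lambda_x$. By the equality case of the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
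\phi\in\mathcal G_x\ \text{ and }\int\phi\,\dd\nu\ge\|\nu\|_x\quad\Longrightarrow\quad\phi=\phi_{x,\nu}.
\end{equation}
The set $\mathcal G_x$ is convex and invariant under translation and reflection.

A maximizer $t$ satisfies $t=\theta\phi'(t)$, so $|t|\le\lambda_x\theta$. The Arzel\`a--Ascoli theorem now shows that the maximum defining $H_x$ is attained and is upper semicontinuous in $(x,\theta)$. The function $\phi=-C_x'/\lambda_x$ lies in $\mathcal G_x$ and has $\phi'(0)=\lambda_x$. Its maximizers are $(1+o(1))\lambda_x\theta$ as $\theta\to0$, which gives the first limit.

For the second limit, compare the value at a maximizer $t$ with the average value under $\nu_N$. This gives $t^2\le N^2+2\theta(\sigma_x+\|\nu_N\|_x)$. Conversely, let $t_0=\{2(1-\eta)\sigma_x\theta\}^{1/2}$ and $\phi=C_x(\cdot-t_0)/\sigma_x$. The objective equals $\eta\sigma_x\theta$ at $t_0$, and is smaller wherever $C_x(u-t_0)<\eta\sigma_x^2$. Hence $H_x(\theta)\ge t_0-C/\eta$.

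A point $t$ is a maximizer for some $\phi\in\mathcal G_x$ exactly when some $g\in\theta\mathcal G_x$ satisfies $g(v)-g(0)\le tv+v^2/2$ for all $v$. These conditions define a convex set of triples $(\theta,t,g)$, so $H_x$ is concave. Being nonnegative and unbounded, it is positive and strictly increasing.

Strict monotonicity forces an extremal $\phi$ to have $\|\gamma\|=1$. Its translate $\phi(\cdot+\eta/2)$ also has norm one, so it is a uniform limit of functions $\phi_{x,\nu}$. By \eqref{eq:shift}, all maximizers for the translate are at least $H_x(\theta)-\eta/2$. A close enough approximation proves the last claim. Finally, $\phi_{x,\nu}$ depends continuously on $x$, locally uniformly in $u$, so the last claim gives lower semicontinuity.
\end{proof}

\begin{theorem}\label{th:exact}
Assume A1--A8 and A5$'$.
\begin{enumerate}
\item[(i)] Uniformly in $x\in\X$ and $h\in[\underline h_n,\bar h_n]$,
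\[
|\wh m_h(x)-m(x)-h^r\mathcal B(x)|\le(1+o_P(1))\,\mathcal R_n(x,h)+o_P(h^r).
\]
\item[(ii)] If the modal level is varying, then uniformly in $h\in[\underline h_n,\bar h_n]$,
\[
\sup_{x\in\X}|\wh m_h(x)-m(x)|=(1+o_P(1))\max_{x\in\X}\big\{\mathcal R_n(x,h)+h^r|\mathcal B(x)|\big\}+o_P(h^r).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
A diagonal argument gives events $\Omega_n$, with $\Prob(\Omega_n)\to1$, on which the preceding expansions hold and on which Lemma~\ref{lem:log} holds eventually for each $\nu$ and each rational $\eta$. Choose arbitrary outcomes in $\Omega_n$ and arbitrary bandwidths $h=h_n$. The rest of the proof is deterministic, and we may pass to subsequences freely.

By Lemma~\ref{lem:H}, $\mathcal R_n(x_n,h)\sim\mathcal R_n(x,h)$ whenever $x_n\to x$. Since $\X$ is compact and $\mathcal B$ is continuous, it suffices to prove two claims.
\begin{itemize}
\item[(U)] If $x_n\to x$, then $|E_h(x_n)|\le(1+o(1))\mathcal R_n(x,h)+o(h^r)$.
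\item[(L)] If the level is varying, then for every $x$, every $\eta>0$ and either sign, there are $x_n\to x$ with $\pm E_h(x_n)\ge(1-\eta)\mathcal R_n(x,h)-o(h^r)$ for large $n$.
\end{itemize}
For $h\notin\mathcal H_n$ both follow from \eqref{eq:rep}, because $\mathcal R_n=O(\kappa_2)=o(h^r)$. So let $h\in\mathcal H_n$. Since $nh^2\ge1$, we have $a\le(\sqrt3/2)L$. Thus $\theta_n=(L-a)/\sqrt{nh^5}$ has the order of $\kappa_2/h=\kappa_1/h^2$. We may assume that it converges in $[0,\infty]$.

The lower bounds rest on one observation. If the level is varying, then for any $x$, any $\nu$ and any $t_n\to0$,
\begin{equation}\label{eq:place}
\text{there are $x_n\to x$ with}\quad\liminf\xi^\nu_{x_n,h}(\tau_{x_n}+t_n)/L\ge\|\nu\|_x.
\end{equation}
To see this, take an interval of modal levels attained within distance $1/j$ of $x$. Apply Lemma~\ref{lem:log}(iii) at $x$ to its closed middle third, and let $\tau_n^*$ attain the supremum. For large $n$ there is $x_n$ within $1/j$ of $x$ with $\tau_{x_n}=\tau_n^*-t_n$. By \eqref{eq:xi} and linearity, changing $x$ to $x_n$ costs $O(L/j)$. Now let $j\to\infty$ slowly.

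\textbf{Part 1: $\theta_n\to0$.} Eventually $a=0$, and $\mathcal R_n(x,h)\sim q_x\lambda_xL/(c_x\sqrt{nh^3})$. Theorem~\ref{th:rate} gives $\wh\tau_{x_n,h}-\tau_{x_n}=o(h)$. By \eqref{eq:xi} we may replace $\dot\xi_h(\wh\tau_{x_n,h})$ in \eqref{eq:rep} by $\dot\xi_h(\tau_{x_n})+o(L)$. With $\nu=\pm\partial$, Lemma~\ref{lem:log}(i) gives (U) and \eqref{eq:place} gives (L).

In the other two cases we use the following consequence of \eqref{eq:mt}, where we recall that $\mu_1=0$:
\[
E_h(x_n)=(q_x+o(1))(\wh\tau_{x_n,h}-\tau_{x_n})+o(h).
\]

\textbf{Part 2: $\theta_n\to\theta\in(0,\infty)$.} Again $a=0$ eventually. By Theorem~\ref{th:rate}, $\wh u=(\wh\tau_{x_n,h}-\tau_{x_n})/h$ is bounded. Put $\phi_n(u)=x_n\tr\xi_h(\tau_{x_n}+hu)/L$. Integrating \eqref{eq:l2} gives, locally uniformly in $u$,
\[
\frac{\wh s_{x_n,h}(\tau_{x_n}+hu)-\wh s_{x_n,h}(\tau_{x_n})}{c_xh^2}=\frac{\theta}{c_x}\{\phi_n(u)-\phi_n(0)\}-\frac{u^2}2+o(1).
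\]
By \eqref{eq:xi} the $\phi_n$ are bounded and equi-Lipschitz, and by Lemma~\ref{lem:log}(i) all their limits lie in $\mathcal G_x$. Every cluster point of $\wh u$ thus maximizes $(\theta/c_x)\phi(u)-u^2/2$ for some $\phi\in\mathcal G_x$. Its absolute value is at most $H_x(\theta/c_x)$, which proves (U).

For (L), take $\nu$ from the last claim of Lemma~\ref{lem:H}, applied at $\theta/c_x$, and take $x_n$ from \eqref{eq:place} with $t_n=0$. By \eqref{eq:CS}, $\phi_n\to\phi_{x,\nu}$. Hence $\liminf\wh u\ge H_x(\theta/c_x)-\eta$. Reflecting $\nu$ gives the other sign.

\textbf{Part 3: $\theta_n\to\infty$.} Put $\Delta=(L/\sqrt{nh})^{1/2}$, so that $h=o(\Delta)$. We may assume $a/L\to\omega\in[0,\sqrt3/2]$. Since $2\log(\Delta/h)=a^2+O(\log L)$, we have
\[
\frac{2\log(\Delta/h)}{L^2}\to\omega^2,\qquad\mathcal R_n(x,h)\sim q_x\Delta v_*,\qquad\text{where }v_*=\{2\sigma_x(1-\omega)/c_x\}^{1/2}.
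\]
By Theorem~\ref{th:rate}, $\wh v=(\wh\tau_{x_n,h}-\tau_{x_n})/\Delta$ is bounded. Put $\zeta_n(v)=x_n\tr\xi_h(\tau_{x_n}+\Delta v)/L$. By \eqref{eq:l1}, locally uniformly in $v$,
\begin{equation}\label{eq:obj}
\Delta^{-2}\{\wh s_{x_n,h}(\tau_{x_n}+\Delta v)-s_{x_n}(\tau_{x_n})\}=\zeta_n(v)-c_xv^2/2+o(1).
\end{equation}

Lemma~\ref{lem:log}(i) gives $\zeta_n\le\sigma_x+o(1)$. On the other hand, for every $\delta>0$,
\[
\liminf\sup_{|v|\le\delta}\zeta_n(v)\ge\omega\sigma_x.
\]
If $\omega>0$, this is Lemma~\ref{lem:log}(iii). If $\omega=0$, the supremum is eventually at least $\xi^{\nu_N}_{x_n,h}(\tau_{x_n})/L\ge-\|\nu_N\|_x-o(1)$, and we let $N\to\infty$. The maximum of \eqref{eq:obj} is therefore at least $\omega\sigma_x-o(1)$. It follows that $c_x\wh v^2/2\le(1-\omega)\sigma_x+o(1)$, which is (U).

For (L), fix $v_0$ of either sign with $|v_0|<v_*$. By \eqref{eq:place} with $t_n=\Delta v_0$ and $\nu$ the unit mass at zero, choose $x_n\to x$ with $\zeta_n(v_0)\to\sigma_x$. For bounded $v$ with $|v-v_0|\ge\delta$, Lemma~\ref{lem:log}(ii) gives, uniformly,
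\[
\zeta_n(v)^2+\zeta_n(v_0)^2\le(1+\omega^2)\sigma_x^2+o(1).
\]
At such $v$ the objective \eqref{eq:obj} is at most $\omega\sigma_x+o(1)$. At $v_0$ it tends to $\sigma_x-c_xv_0^2/2>\omega\sigma_x$. Hence $\wh v\to v_0$, and (L) follows.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:H}, the envelope has a closed form on both sides of the transition:
\[
\mathcal R_n(x,h)\sim
\begin{cases}
\dfrac{q_x\lambda_x}{c_x}\sqrt{\dfrac{2\log(1/h)}{nh^3}}&\text{if }\dfrac{nh^5}{\log n}\to\infty,\\[14pt]
\dfrac{q_x\sqrt{2\sigma_x/c_x}}{(nh)^{1/4}}\bigg(\sqrt{2\log\dfrac1h}-\sqrt{\dfrac12\log_+\dfrac1{nh^5}}\bigg)^{1/2}&\text{if }\dfrac{nh^5}{\log n}\to0.
\end{cases}
\]
The term $o_P(h^r)$ in Theorem~\ref{th:exact}(ii) can be dropped if $\mathcal B\not\equiv0$, and also over any range of bandwidths with $nh^{2r+3}=O(\log n)$.
\end{remark}

Since Theorem~\ref{th:exact} is two-sided and uniform in $h$, it determines the best bandwidth in hindsight. Put
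\[
h_*=\Big(\frac{\log n}n\Big)^{1/(2r+3)},\qquad\Pi(t)=\max_{x\in\X}\Big\{|\mathcal B(x)|\,t^r+\frac{q_x\lambda_x}{c_x}\sqrt{\frac2{2r+3}}\;t^{-3/2}\Big\}.
\]
Take the pilot bandwidth $g=n^{-1/(2r+4)}$. With $\tilde\tau=\wh\tau_{x,g}$ and $\tilde D=\nabla\wh\Psi_g(\wh\beta_g(\tilde\tau))$, define
\begin{gather*}
\wh{\mathcal B}(x)=\frac{\wh m_{2g}(x)-\wh m_g(x)}{(2^r-1)g^r},\qquad\wh q_x=x\tr\wh\beta_g'(\tilde\tau),\qquad\wh c_x=(\log n)\,x\tr\wh\beta_g''\Big(\tilde\tau+\frac1{\log n}\Big),\\
\wh\lambda_x^2=\|k'\|_2^2\,P_n\big[(x\tr\tilde D^{-1}X)^2(X\tr\wh\beta_g'(\tilde\tau))^3\big].
\end{gather*}
Let $\wh\Pi$ be $\Pi$ with these estimates and with the maximum taken over $X_1,\dots,X_n$. Let $\wh t$ minimize $\wh\Pi$, and put $\wh h=\wh t\,h_*$.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{th:exact}(ii), suppose that $\mathcal B\not\equiv0$, $\underline h_n=o(h_*)$ and $\bar h_n\ge2g$. Then both
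\[
h_*^{-r}\inf_{h\in[\underline h_n,\bar h_n]}\sup_{x\in\X}|\wh m_h(x)-m(x)|\qquad\text{and}\qquad h_*^{-r}\sup_{x\in\X}|\wh m_{\wh h}(x)-m(x)|
\]
converge in probability to $\min_{t>0}\Pi(t)\in(0,\infty)$.
\end{corollary}

\begin{proof}
Here $r\ge2$. By Theorem~\ref{th:exact}(ii), the error at $h=th_*$ is $(\Pi(t)+o_P(1))h_*^r$, locally uniformly in $t\in(0,\infty)$. On $\mathcal H_n$ we have $\mathcal R_n\asymp\min\{\kappa_1^{1/2},\kappa_2\}$. So the error divided by $h_*^r$ diverges when $h/h_*\to0$, and the bias makes it diverge when $h/h_*\to\infty$. This proves the first claim.

Theorem~\ref{th:exact}(i) shows that $\wh{\mathcal B}$ is uniformly consistent. So are $\wh q_x$, $\wh c_x$ and $\wh\lambda_x$, by Lemma~\ref{lem:lin} and Theorem~\ref{th:rate}. For $\wh c_x$, note that $\tilde\tau-\tau_x$ and $\wh\beta_g''-\beta''$ are $O(g^r)=o(1/\log n)$. The sample becomes dense in $\X$ and $\Pi(t)\asymp t^r+t^{-3/2}$, so $\sup_t|\wh\Pi(t)/\Pi(t)-1|=o_P(1)$. Hence $\Pi(\wh t)\to\min\Pi$ in probability.
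\end{proof}

\subsection{Exact Error when the Modal Level is Constant}

Suppose now that $\tau_x\equiv\tau_0$. Let $G$ be a centered stationary Gaussian process in $\R^d$ with covariance function $\Sigma=\Sigma_{\tau_0}$. It has $C^1$ paths by Appendix~\ref{app:cov}.

\begin{theorem}\label{th:const}
Assume A1--A8 and A5$'$. Let $\X$ be convex, $d\ge2$ and $\tau_x\equiv\tau_0$, and let $h=h_n$ be deterministic.
\begin{enumerate}
\item[(a)] If $nh^5\to\infty$, there are random vectors $V_n\to_d N(0,-\Sigma''(0))$ such that, uniformly in $x$,
\[
\wh m_h(x)-m(x)=h^r\mathcal B(x)+\frac{q_x\,x\tr V_n}{c_x\sqrt{nh^3}}+o_P\big(h^r+(nh^3)^{-1/2}\big).
\]
\item[(b)] If $nh^5\to\gamma\in(0,\infty)$ and $A_x=\argmax_u\{x\tr G(u)-\sqrt\gamma\,c_xu^2/2\}$, then
\[
h^{-1}\sup_{x\in\X}|\wh m_h(x)-m(x)|\to_d\sup_{x\in\X}\,\max_{u\in A_x}q_x|u|.
\]
\item[(c)] If $nh^5\to0$, then with $a$ as in \eqref{eq:env},
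\[
\sup_{x\in\X}|\wh m_h(x)-m(x)|=(1+o_P(1))\max_{x\in\X}\frac{q_x\sqrt{2\sigma_x/c_x}}{(nh)^{1/4}}\Big(\frac{(d-1)\log a}{a}\Big)^{1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $Z_n(u)=\xi_h(\tau_0+hu)$ for $\tau_0+hu\in\T$, and $\wh u_x=(\wh\tau_{x,h}-\tau_0)/h$. By \eqref{eq:mt},
\[
\wh m_h(x)-m(x)=(q_x+o(1))h\wh u_x+o(h).
\]
Rosenthal's inequality and Appendix~\ref{app:kernel} show that every moment of $Z_n(u)$ and $Z_n'(u)$ is bounded uniformly in $n$ and $u$. They also give $\E\|Z_n'(u)-Z_n'(v)\|^4\le C|u-v|^{4/3}$. With Appendix~\ref{app:cov}, Lindeberg's theorem and Kolmogorov's criterion, it follows that $Z_n\to_dG$ in $C^1$ on compact intervals.

The supremum of $\|Z_n\|$ over a unit interval is at most the integral of $\|Z_n\|+\|Z_n'\|$ over it, so it has a bounded eighth moment. Summing over such intervals gives
\begin{equation}\label{eq:grow}
\sup_u\|Z_n(u)\|/(1+|u|)^{1/4}=O_P(1).
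\end{equation}

\textbf{Part 1: claims (a) and (b).} Here $\eps\kappa_2=o(h^r+(nh^3)^{-1/2})=o(h)$, because $\eps\le n^{-c}$ if $h\in\mathcal H_n$ and $\kappa_2=o(h^r)$ otherwise. Integrating \eqref{eq:l2} shows that $\wh u_x$ maximizes
\[
h^{-2}\{s_x(\tau_0+hu)-s_x(\tau_0)\}+(nh^5)^{-1/2}x\tr\{Z_n(u)-Z_n(0)\}+o(1)|u|.
\]
By \eqref{eq:quad} and \eqref{eq:grow}, $\sup_x|\wh u_x|$ is $o_P(1)$ in case (a) and $O_P(1)$ in case (b). Claim (a) now follows from \eqref{eq:rep}, with $V_n=Z_n'(0)$.

In case (b), pass to a subsequence and a Skorokhod representation in which $Z_n\to G$ and $\sup_x|\wh u_x|$ stays bounded. If $x_n\to x$, all cluster points of $\wh u_{x_n}$ lie in $A_x$. The cluster points of $\sup_xq_x\wh u_x$ therefore lie between
\[
F_-(G)=\sup_xq_x\min A_x\qquad\text{and}\qquad F_+(G)=\sup_xq_x\max A_x.
\]
By \eqref{eq:shift}, $F_-(G(\cdot+\eta))\ge F_+(G)-C\eta$. Since $G$ is stationary and $\eta$ is arbitrary, $F_-(G)$ stochastically dominates $F_+(G)$. As $F_-\le F_+$, the two are equal almost surely. The same argument applies to $-\wh u_x$, and (b) follows.

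\textbf{Part 2: reduction of (c) to a Gaussian field.} Let $T=(nh^5)^{-1/4}$, so that $T\to\infty$, $T\le n^{3/8}$ and $hT\le n^{-1/8}$. We may replace $a$ by the asymptotically equivalent solution of $ae^{a^2}=T^2$. Put
\[
S=e^{a^2/2}=T/\sqrt a,\qquad\chi_x=c_x/\sigma_x,\qquad W_x(u)=a\{x\tr Z_n(u)/\sigma_x-a\}.
\]
By A5$'$, the remainder in \eqref{eq:l1} is $o(1/(a\sqrt{nh}))$. Together with \eqref{eq:quad} and \eqref{eq:grow}, this gives $\sup_x|\wh u_x|=O_P(T^{8/7})$. We may thus restrict attention to $|u|\le T^{7/6}$, where $h|u|\le n^{-1/16}$. On that window $\wh u_x$ maximizes
\begin{equation}\label{eq:objc}
W_x(u)-(1+o(1))\chi_xu^2/(2S^2)+o(1).
\end{equation}

Rounding $(x,u)$ to a \emph{fine grid} of mesh $T^{-2}$ changes $W$ by $o_P(1)$ uniformly. This follows from \eqref{eq:grow}, the Cauchy--Schwarz inequality and $\int_{|u|\le T^{7/6}}\|Z_n'\|^2=O_P(T^{7/6})$. On the window, the covariances of $Z_n$ and $G$ differ by $O(n^{-c})$, by Appendix~\ref{app:cov}.

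Define $W^G$ like $W$, with $G$ in place of $Z_n$. Apply (G1) of Appendix~\ref{app:gauss} with $M=Ch^{-1/2}$, and then (G2). At any $T^C$ points of the window, the joint distribution functions of $W$ and $W^G$ differ by $O(n^{-c})$. Since $a=O(\sqrt{\log n})$, we may use this approximation $a^C$ times.

\textbf{Part 3: Gaussian estimates.} The function $\Sigma$ is even, so $G'(u)$ is independent of $G(u)$. Apply Rice's formula to $x\tr G/\sigma_x$, and to $\|\Sigma(0)^{-1/2}G\|$, which dominates it for every $x$ and has a chi distribution with $d$ degrees of freedom. For an interval $I$ of length $S$ and $t\ge0$ we obtain
\begin{equation}\label{eq:rice}
\Prob\big(\sup_IW^G_x>t\big)\le Ce^{-t},\qquad\Prob\big(\sup_{\X\times I}W^G>t\big)\le C\{a(1+t)\}^{d-1}e^{-t}.
\end{equation}

For a lower bound, fix a small $\eta>0$ and put $\delta=a^{\eta-1}$. Let $\mathcal N\subset\X$ be a set whose unit vectors $e_x=\Sigma(0)^{1/2}x/\sigma_x$ satisfy $\|e_x\pm e_{x'}\|\ge\delta$ for $x\ne x'$. Let $I_\delta$ be a grid of spacing $\delta$ in $I$. By \eqref{eq:corr}, the correlation $\rho$ of $W^G$ at distinct points $(x,u),(x',v)$ of $\mathcal N\times I_\delta$ satisfies $|\rho|\le\min\{1-c\delta^2,C/|u-v|\}$.

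Apply (G3) at the level $z=a+y(\log a)/a$, with $y$ fixed, so that $e^{-z^2/2}\sim a^{-y}/S$. Choose $R$ such that $|\rho|\le1/7$ when $|u-v|>R$. Up to factors $a^C$, the pairs with $|u-v|\le R$ contribute $e^{-ca^{2\eta}}$ to the error in (G3). Those with $R<|u-v|\le\sqrt S$ contribute $S^{3/2}S^{-7/4}$, and the remaining ones contribute $S^2S^{-1/2}S^{-2}$. Therefore, for large $n$,
\begin{equation}\label{eq:berman}
\Prob\big(\max_{\mathcal N\times I_\delta}W^G\le y\log a\big)\le\exp(-c|\mathcal N|a^{-\eta-y})+\exp(-ca^{2\eta}).
\end{equation}

\textbf{Part 4: upper bound in (c).} Sum the second bound in \eqref{eq:rice} over the intervals $[jS,(j+1)S]$, with $t=(d-1+\eta)\log a+2\log(2+|j|)$, and transfer the result to $W$. W.h.p., throughout the window and for all $x$,
\[
W_x(u)\le(d-1+2\eta)\log a+2\log(3+|u|/S).
\]
Since $\X$ may be replaced by the unit sphere in this argument, we also get $\sup_{[0,S]}\|Z_n\|=O(a)$ w.h.p.

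Next use \eqref{eq:berman} with $|\mathcal N|=1$ and $y=-2\eta$ at each point of an $a^{-2}$-net of $\X$. Rounding to this net changes $W$ on $[0,S]$ by $O(1)$. Hence w.h.p.\ $\sup_{[0,S]}W_x\ge-3\eta\log a$ for all $x$. Comparing these two bounds in \eqref{eq:objc} gives, w.h.p.\ for all $x$,
\begin{equation}\label{eq:upc}
\chi_x\wh u_x^2/(2S^2)\le(d-1+6\eta)\log a.
\end{equation}

\textbf{Part 5: lower bound in (c).} Let $V$ be the intersection of $\X$ with a small ball around a maximizer of $q_x^2/\chi_x$. The set $V$ is convex, and it spans $\R^d$ because $\X$ does. So $\{e_x:x\in V\}$ contains a spherical cap, and we can choose $\mathcal N=\{x_1,x_2,\dots\}\subset V$ with $|\mathcal N|\asymp\delta^{1-d}$. Put
\[
y=d-1-(d+1)\eta,\qquad u_0=S\Big\{\frac{2(y-2\eta)\log a}{\sup_V\chi_x}\Big\}^{1/2},\qquad I=[u_0,u_0+S].
\]
Let $\mathcal A_j$ be the event that $j$ is the first index with $\max_{I_\delta}W_{x_j}>y\log a$. By \eqref{eq:berman}, w.h.p.\ one of these disjoint events occurs. Let $\mathcal D_j$ be the event that $W_{x_j}(u)>\eta\log a$ for some $u$ in the fine grid with $|u|\le u_0-S$.

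The probability of $\mathcal A_j\cap\mathcal D_j$ is a signed sum of four values of a distribution function, so it can be transferred to $W^G$. The two events involve values of $u$ at least $S$ apart, where the correlations are $O(1/S)$. By (G2), treating the two groups of variables as independent costs $O(a^CS^{-1/2})$. By \eqref{eq:rice}, the Gaussian probability of $\mathcal D_j$ is $O(a^{-\eta}\sqrt{\log a})$. Hence
\[
\sum_j\Prob(\mathcal A_j\cap\mathcal D_j)\le Ca^{-\eta}\sqrt{\log a}+a^C(S^{-1/2}+n^{-c})\to0.
\]
On $\mathcal A_j\setminus\mathcal D_j$, the objective \eqref{eq:objc} at $x_j$ exceeds $(2\eta-o(1))\log a$ somewhere in $I$. It is at most $\eta\log a+o_P(1)$ for $|u|\le u_0-S$. So w.h.p.\ some $x\in V$ has $|\wh u_x|\ge u_0-S\sim u_0$.

Combine this with \eqref{eq:upc}, and let $\eta$ and $V$ shrink. Since $hS=(nh)^{-1/4}a^{-1/2}$, claim (c) follows.
\end{proof}

\begin{remark}
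At the smoothness of \citet{FH}, balancing \eqref{eq:FH} gives $(\log n/n)^{1/6}$, whereas Theorem~\ref{th:rate} gives $(\log n/n)^{1/5}$. At the smoothness of \citet{ZKR}, Theorem~\ref{th:rate} gives \eqref{eq:ZKR} uniformly in $h$, and a bound of smaller order when $nh^5=o(\log n)$. Corollary~\ref{cor} supplies the constant in front of $(\log n/n)^{2/7}$ for a varying level, and Theorem~\ref{th:const}(a) gives the uniform rate $n^{-2/7}$ for a constant one. Larger $r$ gives $(\log n/n)^{r/(2r+3)}$, the usual gain from higher-order kernels. Unlike us, \citet{ZKR} allow unbounded covariates.
\end{remark}

\section{Examples}\label{sec:ex}

All three examples use the Gaussian kernel.

\subsection{A Varying Level}

Let $X=(1,\tilde X)\tr$ with $\tilde X$ uniform on $[1,2]$, and let $\beta(\tau)=(\log\frac\tau{1-\tau},\tau^2)\tr$. Then $q(\tau|x)=1/\{\tau(1-\tau)\}+2\tilde x\tau$ has a positive second derivative, and its minimizer is strictly decreasing in $\tilde x$. Theorem~\ref{th:exact}(ii) applies when $\alpha$ is small.

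\subsection{The Design of Finn and Horta}

The simulations in \citet{FH} use a location-scale model with skew normal errors and $d=2$, so Theorem~\ref{th:const} applies. Their bandwidths have order $n^{-1/5}$, and their plots suggest approximate normality. For deterministic bandwidths with $nh^5\to\gamma\in(0,\infty)$, however, the limit is not normal.

Indeed, the proof of (b), applied to a single $x$, shows that $A_x$ is almost surely one point $u_x$ and that $(\wh m_h(x)-m(x))/h\to_dq_xu_x$. The law of $u_x$ has no atoms, because $x\tr G'(u_x)=\sqrt\gamma c_xu_x$. If $|u_x|\in[j,j+1]$, then $x\tr\{G(u)-G(0)\}\ge cj^2$ for some $u$ with $|u|\in[j,j+1]$. Rice's formula then gives $\Prob(|u_x|>t)\le Ce^{-ct^4}$, which no nondegenerate normal law satisfies.

\subsection{A Flat Mode}

Assumption A8 cannot be omitted, even from \eqref{eq:FH}. Take $X\equiv1$, $q(\tau)=1+(\tau-\frac12)^4/\{\tau(1-\tau)\}$ and $h=n^{-3/10}$. All the stated assumptions of \citet{FH} hold, and \eqref{eq:FH} would make the error $o_P(h^{1/2})$.

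On $|\tau-\frac12|\le(nh)^{-1/8}$, equation \eqref{eq:l1} gives $\sqrt{nh}\,\{\wh s_{1,h}(\tau)+1\}=\xi_h(\tau)+o(L)$. By Lemma~\ref{lem:log}(iii), the maximum of $\xi_h$ there is at least $(\sigma_1-o(1))(\frac{17}{40}\log n)^{1/2}$. The subinterval $|\tau-\frac12|\le h^{1/2}$ contains only $O(h^{-1/2}\log n)$ grid levels. The union bound used for Lemma~\ref{lem:log}(i) limits the maximum on it to $(\sigma_1+o(1))(\frac{12}{40}\log n)^{1/2}$. So w.h.p.\ $|\wh\tau_{1,h}-\frac12|>h^{1/2}$, and the error exceeds $h^{1/2}/2$.

\section{Concluding Remarks}\label{sec:end}

For covariates with convex support, we have determined the first-order behavior of the maximal error of convolution mode regression. A varying modal level exposes the estimator to the highest noise peak in a whole interval of quantile levels, and the error follows the envelope \eqref{eq:env}. A constant level exposes it only to different directions of the noise near one quantile level. For small bandwidths this replaces $L-a$ by $(d-1)(\log a)/a$.

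Our lower bounds concern this estimator and are not minimax bounds. Two questions remain open. The first is the exact constant for bandwidths near or below $n^{-1/2}$, where we have only the upper bound of Theorem~\ref{th:rate}. There the error of $\wh\beta_h$ is no longer small relative to $h$, and the linearization \eqref{eq:l1} is not sharp enough. The second is a version of Theorem~\ref{th:const} that is uniform in the bandwidth.

\appendix
\section{Appendix}

\subsection{Properties of the Kernel}\label{app:kernel}

Since $k$ is Lipschitz and $\int z^2|k|<\infty$, for large $z$ we have $k(z)^2\le C\int_z^\infty|k|\le C/z^2$. Landau's inequality on a half-line then gives $|k'(z)|\le C|z|^{-1/2}$. Thus $K$, $k$ and $k'$ are Lipschitz and approach their limits at a polynomial rate. For each such function $g$ and $h,h'\le1$,
\[
|g(z/h)-g(z/h')|\le C\min\{|z|\,|1/h-1/h'|,\ |z|^{-1/2}\}\le C|1/h-1/h'|^{1/3}.
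\]
For $h\ge1/n$, the functions $g((X\tr b-Y)/h)$ therefore satisfy the covering condition of Lemma~\ref{lem:bern}. So do their products with bounded weights that are Lipschitz in the parameters, and differences of such products. The exponent $A$ can be chosen to depend only on $d$.

Integration by parts gives $\|g'\|_2^2\le\|g\|_1\|g''\|_\infty$, both for $g=k$ and for $g=k(\cdot+t)-k$. In the second case, splitting the integral at $|z|=|t|^{-1/3}$ gives $\|g\|_1\le C|t|^{2/3}$. Hence
\begin{equation}\label{eq:mod}
k'\in L^2,\qquad\|k'(\cdot+t)-k'\|_2\le C|t|^{1/3}.
\end{equation}
The variance bounds in the text follow from \eqref{eq:mod} and from $\E[g((y-Y)/h)^2|X]\le Ch\|g\|_2^2$, which holds for every $g\in L^2$.

\subsection{Bias and Consistency of $\wh\beta_h$}\label{app:bias}

For $j\le2$,
\[
\nabla^j\Xi_h(b)=\E\Big[X^{\otimes(j+1)}\int\{F^{(j)}(X\tr b-hz|X)-F^{(j)}(X\tr b|X)\}k(z)\,\dd z\Big].
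\]
Each $F^{(j)}$ is bounded and has $r$ further continuous derivatives. The remainder of its Taylor expansion of order $r$, divided by $h^r$, is therefore at most $C|z|^r$ for all $z$. For fixed $z$ it tends to zero uniformly in $X$ and $b$. Dominated convergence gives the first part of \eqref{eq:bias}. For $j\le1$ the first-order remainder is at most $Ch^2z^2$, which gives the second part.

Let $\wh R(b;\tau)=P_n\rho_\tau(Y-X\tr b)$, so that $|\wh R_h-\wh R|\le Ch$ everywhere. By Lemma~\ref{lem:bern}, $\wh R(b;\tau)-\wh R(\beta(\tau);\tau)$ converges to its mean uniformly on $\mathbb B\times\T$. That mean has gradient $\Psi(b)-\tau\E X$, so it is at least $c\|b-\beta(\tau)\|^2$ on $\mathbb B$.

Fix a small $\eta>0$. By convexity, w.h.p.\ $\wh R(b;\tau)-\wh R(\beta(\tau);\tau)\ge c\eta^2/2$ for all $b\in\R^d$ with $\|b-\beta(\tau)\|\ge\eta$. Hence minimizers of $\wh R_h$ exist and lie within $\eta$ of $\beta(\tau)$, even if $k$ takes negative values. By \eqref{eq:N} and \eqref{eq:bias}, the Hessian $\nabla\wh\Psi_h$ is uniformly positive definite on $\mathbb B$. This gives uniqueness, and the implicit function theorem gives smoothness.

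\subsection{Covariances}\label{app:cov}

For $g_1,g_2\in\{k,k'\}$,
\[
\frac1h\E\Big[g_1\Big(\frac{y-Y}h\Big)g_2\Big(\frac{y'-Y}h\Big)\Big|X\Big]=\int g_1(z)\,g_2\Big(z+\frac{y'-y}h\Big)f(y-hz|X)\,\dd z.
\]
Replacing $f(y-hz|X)$ by $f(y|X)$ costs $o(1)$, and costs $O(h)$ if $g_1=k$. The conditional mean of each factor is $O(h)$, as one sees for $k'$ by integrating by parts. Taking $y=X\tr\beta(\tau+hu)$ and $y'=X\tr\beta(\tau+hv)$ shows that the covariances of $\xi_h(\tau+h\,\cdot)$ and its derivative converge to those given by $\Sigma_\tau$.

The function $k*k$ is Lipschitz and $|(k*k)(z)|\le C/|z|$. Thus $|(k*k)(z(1+t))-(k*k)(z)|\le C\sqrt{|t|}$ for $|t|\le1/2$ and all $z$. If $h|u|,h|v|\le n^{-1/16}$, then $(y'-y)/h=q(\tau|X)(v-u)(1+O(n^{-1/16}))$. The covariance of $\xi_h(\tau+hu)$ and $\xi_h(\tau+hv)$ is therefore $\Sigma_\tau(u-v)+O(h+n^{-1/32})$.

By Plancherel's theorem, for $q>0$,
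\[
\iint(k*k)(q(u-v))\,\nu(\dd u)\nu(\dd v)=\frac1{2\pi}\int|\mathcal Fk(t)|^2|\mathcal F\nu(qt)|^2\,\dd t.
\]
This is positive, because the Fourier transform $\mathcal F\nu$ has isolated zeros. Hence $\|\nu\|_{x,\tau}>0$.

Next, $(k*k)''(0)=-\|k'\|_2^2<0$, and $|(k*k)(z)|<(k*k)(0)$ for $z\ne0$. Since $q(\tau|X)$ is bounded above and below, we have in operator norm
\begin{equation}\label{eq:corr}
\|\Sigma_\tau(0)^{-1/2}\Sigma_\tau(u)\Sigma_\tau(0)^{-1/2}\|\le\min\{1-c\min(u^2,1),\ C/|u|\}.
\end{equation}
Finally, \eqref{eq:mod} gives $\E\|G'(u)-G'(v)\|^2\le C|u-v|^{2/3}$ for the mean-square derivative of $G$. So $G$ has a version with $C^1$ paths.

\subsection{Gaussian Results Used in Theorem~\ref{th:const}}\label{app:gauss}

In (G1) and (G2), $p\ge3$, all coordinate variances lie between two positive constants, and $C$ depends only on those constants.

\textbf{(G1)} \citep[Proposition 2.1]{CCK}. Take $n$ i.i.d.\ centered vectors in $\R^p$ with coordinates bounded by $M\ge1$. The distribution function of their sum divided by $\sqrt n$ differs from that of the centered Gaussian vector with the same covariance by at most $C\{M^2\log^7(pn)/n\}^{1/6}$.

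\textbf{(G2)} \citep[Proposition 2.1]{CCKK}. If the covariance matrices of two centered Gaussian vectors in $\R^p$ differ entrywise by at most $\Delta$, their distribution functions differ by at most $C\Delta^{1/2}\log p$.

\textbf{(G3)} \citep[Theorem 4.2.1]{LLR}. Let $\zeta_1,\dots,\zeta_p$ be jointly Gaussian standard normal variables with correlations $|\rho_{ij}|<1$, and let $\Phi$ be the standard normal cdf. Then
\[
\big|\Prob(\max_i\zeta_i\le z)-\Phi(z)^p\big|\le\frac1{2\pi}\sum_{i<j}\frac{|\rho_{ij}|}{(1-\rho_{ij}^2)^{1/2}}\exp\Big(-\frac{z^2}{1+|\rho_{ij}|}\Big).
\]

\end{document}
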